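# NONCOMPUTABLE OPTIMAL CONTROLS FOR A CLASS OF LINEAR TIME-LAG SYSTEMS WITH CONSTANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integral of the squared state is minimized over a fixed interval for linear systems with constant integer matrices, controls in a cube, and the three lags $1$, $2^{1/3}$, $4^{1/3}$. When the optimal control of this convex problem is unique, it can be computed to any accuracy in the weak\* topology. It is proved that in $L_1$ it can have any recursively enumerable degree of unsolvability. For suitable matrices, no computable control is nearer to it in $L_\infty$ than the centre of the cube. It is also proved that no algorithm can decide from the matrices whether the minimum cost is zero.

## 1. Introduction

In [15], Teo, Wong and Wu studied a feasible directions algorithm for linear time-lag systems with linear control constraints. The earlier convergence theorems for this method, in [11] and [14], concern accumulation points in the strong topology of $L_\infty$, which need not exist. The result of [15] is instead:

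*The generated controls always accumulate in the weak\* topology, and every weak\* accumulation point is stationary.*

This leaves a basic question. Is the weak\* topology needed because of the algorithm, or because of the problem?

We shall show that it is needed because of the problem. We use a small subclass of the convex problems of [15]. The matrices are constant and integral, the initial data are constant, the control set is the unit cube, the cost is $\int_0^3 x^Tx\,dt$, and the lags are $1$, $2^{1/3}$, $4^{1/3}$. For this class we prove the following.

1. A unique optimal control can always be computed in the weak\* topology (Theorem 4.1).
2. The degrees of unsolvability of unique optimal controls, regarded as points of $L_1$, are exactly the recursively enumerable degrees (Theorems 4.1 and 6.1).
3. There is a problem for which no minimizing sequence of computable controls has an $L_\infty$ accumulation point, and no algorithm converges in $L_1$ at a computable rate (Corollary 6.1).
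4. It is undecidable whether the minimum cost is zero (Theorem 6.2).

Noncomputable solutions of linear problems go back to Myhill [10] and to Pour-El and Richards [12]. There, an undecidable set is written into a specially constructed function or operator among the data. Here the data are four integer matrices.

Many undecidable control problems are surveyed in [2]. For linear delay systems, NP-hardness of robust stability was proved in [16]. For linear discrete-time systems, reachability was shown in [6] to be undecidable, with nonconvex control sets and an unbounded horizon. We know of no earlier undecidability result for a convex, finite-horizon problem with a linear constant-coefficient system.

Convexity is the main obstacle. Tiling problems are undecidable [1], and so are extension problems for translation-invariant measures [7], [17]. But a translation-invariant system of linear inequalities in bounded unknowns on a lattice has a constant solution whenever it has any solution, by averaging. Thus the linear relaxation of a tiling problem loses the computation. We use the irrationality of the lags to break this symmetry, and we make the inequalities reproduce themselves on shorter and shorter intervals.

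Several ideas are borrowed. Self-simulation comes from the theory of tilings, notably [4] and [5]. The layout of a computation on layers which double in number follows [13]. Boolean gates are written as linear inequalities as in [3]. The impossibility of measurably alternating two values along an irrational rotation is the phenomenon behind [9]. The new step is Theorem 5.1, in which a whole infinite hierarchy is forced by finitely many linear inequalities, without loss of uniqueness.

The matrices obtained are very large. Section 7 gives a small example of the older kind, in which the undecidable set is written into a lag.

## 2. The problem statement

Put $\alpha=2^{1/3}$ and
$$h_0=0,\qquad h_1=1,\qquad h_2=\alpha,\qquad h_3=\alpha^2 .$$
Let $B_0,\dots,B_3$ be integer matrices of the same size, with $r$ columns. The system is
$$\dot x(t)=\sum_{j=0}^3B_ju(t-h_j),\quad t\in(0,3],\qquad x(0)=0. \tag{1}$$
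The class $\mathcal U$ of admissible controls consists of the measurable functions $u:[-h_3,3]\to[0,1]^r$ which equal $[1,\dots,1]^T$ for $t<0$.

**Problem $P$.** Minimize over $\mathcal U$ the convex functional
$$J(u)=\int_0^3x^T(t)x(t)\,dt. \tag{2}$$

This is a case of the problem of [15], without terminal constraints. Note that $J(u)=0$ if and only if
$$\sum_{j=0}^3B_ju(t-h_j)=0\quad\text{a.e. on }[0,3]. \tag{3}$$

Throughout, $|\cdot|$ is the maximum norm of a vector, and $\|u\|_2^2=\int_0^3u^Tu\,dt$. Norms of controls are taken over $[0,3]$. Functions which agree almost everywhere are identified, and all pointwise constraints are imposed almost everywhere.

**DEFINITION 2.1.** An integrable function on $[0,3]$ or $[0,1]$ is *computable* if an algorithm, given $k$, returns a step function with rational values and breakpoints within $2^{-k}$ of it in $L_1$. A real number is computable if an algorithm approximates it by rationals in the same way. If the algorithm may ask whether integers belong to a set $A$, we say *$A$-computable*. A family is *uniformly* computable if one algorithm serves for all its members.

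For admissible controls, replacing $L_1$ by any $L_p$ with $1<p<\infty$ gives the same notion. Recall that a set is *recursively enumerable* (r.e.) if an algorithm lists its members. Some r.e. sets are undecidable, and it is undecidable whether the set listed by a given algorithm is empty.

## 3. Preparatory results

Let $\Gamma=\mathbb Z+\mathbb Z\alpha+\mathbb Z\alpha^2$. The number $c=\alpha-1\in(0,\frac12)$ is a unit of this ring, since $c(1+\alpha+\alpha^2)=1$.

We identify the circle $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. We write $\{t\}$ for the fractional part of $t$, and $\|t\|_{\mathbb T}$ for its distance from $\mathbb Z$. A finite union of arcs $[a,b)$ with $a,b\in\Gamma$ is called an *elementary set*. Let $\chi$ be the indicator function of $[0,c)\subset\mathbb T$.

**LEMMA 3.1.** *The indicator function of an elementary set is a Boolean function of finitely many translates $\chi(t+k\alpha+l\alpha^2)$, $k,l\in\mathbb Z$.*

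**PROOF.** Since $\Gamma$ is dense, the set is a finite union of arcs $[a,b)$ with $a,b\in\Gamma$ and $0<b-a<c$. Such an arc equals $[a,a+c)\setminus[b,b+c)$. ∎

**LEMMA 3.2.** *Let $F\subset\Gamma$ be finite and let $D$ be a positive integer. There exist $\lambda=c^n$, $n\ge1$, and an integer $R\ge D$ such that:*

*(i) for each $\gamma\in F$, we have $\lambda\gamma\equiv k\alpha+l\alpha^2 \pmod 1$ with integers $|k|,|l|\le R-D$;*

*(ii) $\|k\alpha+l\alpha^2\|_{\mathbb T}\ge\lambda$ for all integer pairs $(k,l)\neq(0,0)$ with $\max(|k|,|l|)\le2R$ and $\min(|k|,|l|)\le D$;*

*(iii) $\lambda R\le10^{-4}$.*

**PROOF.** Let $\omega=e^{2\pi i/3}$, and let $\gamma\mapsto\gamma'$ be the ring embedding of $\Gamma$ in $\mathbb C$ with $\alpha'=\omega\alpha$. For $\gamma=n_0+n_1\alpha+n_2\alpha^2$ we have
$$3n_j\alpha^j=\gamma+2\operatorname{Re}(\omega^{-j}\gamma'),\qquad j=0,1,2. \tag{4}$$
Since $c|c'|^2=1$, the number $\lambda=c^n$ satisfies $\lambda'=N\zeta^n$, where $N=\lambda^{-1/2}$ and $\zeta=c'/|c'|$.

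By (4), assertion (i) holds with $R=D+\lceil CN\rceil$, where $C$ depends only on $F$. Assertion (iii) then holds for all large $n$.

Suppose that $\gamma=n_0+k\alpha+l\alpha^2\ne0$, with $|\gamma|<\lambda$ and $|k|,|l|\le2R$. Then $\eta=\gamma/\lambda$ belongs to $\Gamma$, and $|\eta|$ and $|\eta'|$ are bounded independently of $n$. By (4), $\eta$ lies in a finite set $F_1\subset\Gamma\setminus\{0\}$ which does not depend on $n$.

The number $\zeta$ is not a root of unity. Indeed, $\gamma'$ is real only when $\gamma\in\mathbb Z$, and no positive power of $c$ is an integer. Hence the powers of $\zeta$ are dense in the unit circle. Choose $\zeta_0$ of modulus one such that
$$\operatorname{Re}(\omega^{-j}\zeta_0\eta')\ne0\quad\text{for } j=1,2\text{ and all }\eta\in F_1 .$$
Let $n\to\infty$ along a sequence for which $\zeta^n\to\zeta_0$. By (4), both coefficients $k$ and $l$ of $\lambda\eta$ tend to infinity in absolute value, for each $\eta\in F_1$. Eventually both exceed $D$, which proves (ii). ∎

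**DEFINITION 3.1.** A *circle system* is a finite list of non-strict affine inequalities, with constant rational coefficients, in $\chi(t)$ and finitely many values $w(t+\gamma)$, $\gamma\in\Gamma$. The unknown $w$ is a measurable function from $\mathbb T$ to a finite-dimensional unit cube.

Equalities are regarded as pairs of inequalities.

**LEMMA 3.3.** *From a circle system one can effectively construct a problem $P$ whose controls of zero cost correspond bijectively to the solutions $w$. On $[0,1)$, the components of $w$ are among those of the corresponding control $u$. If $w$ is $A$-computable, so is $u$.*

**PROOF.** First adjoin the translates $w_{k,l}(t)=w(t+k\alpha+l\alpha^2)$, for $(k,l)$ in a large square centred at the origin. They are determined by $w_{0,0}=w$ and the equations
$$w_{k,l}(t)=w_{k+1,l}(t-\alpha),\qquad w_{k,l}(t)=w_{k,l+1}(t-\alpha^2).$$
We may therefore assume that each inequality has the form
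$$L\big(\chi(t),w(t),w(t-h_2),w(t-h_3)\big)\le0 .$$

Take as controls $w$ and four scalars $\xi,\eta,o,o_1$. All of them equal $1$ for $t<0$. On $[0,3]$ impose
$$\eta(t)=\eta(t-1),\qquad o(t)=0,\qquad o_1(t)=o(t-1).$$
Then $\eta=1$, while $o(t-h_j)$ and $o_1(t-1)$ are the indicators of $t<h_j$ and $t<2$. Next impose
$$|w(t)-w(t-1)|\le o(t-1),\qquad |\xi(t)-\xi(t-1)|\le o(t-1),$$
$$|\xi(t)-o(t-h_2)|\le o(t-1)+1-o_1(t-1).$$
These say exactly that $w$ and $\xi$ have period $1$ on $[0,3]$ and that $\xi=\chi$.

For each $L$, impose
$$L\big(\xi(t),w(t),w(t-h_2),w(t-h_3)\big)\le C\,o(t-h_3),$$
where the integer $C$ bounds $|L|$ on the cube. This is vacuous for $t<h_3$. Since $3-h_3>1$, it is equivalent to the original inequality on $\mathbb T$.

Finally, write each of the scalar inequalities as $L_1\le0$ and replace it by $L_1+C_1\sigma(t)=0$. Here $\sigma$ is a new control, and $C_1$ is a positive integer bounding $|L_1|$. Each $\sigma$ is uniquely determined by the other controls. Multiplying the constant terms by $\eta(t)$ and clearing denominators gives a system of the form (3). The remaining assertions are immediate from the construction. ∎

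**REMARK 3.1.** Let $\xi_1,\dots,\xi_k$ be unknowns in $[0,1]$, let $\epsilon\in\{0,1\}^k$, and let $y,z$ be affine expressions with values in $[0,1]$. By the *rule* "if $\xi=\epsilon$, then $y=z$" we mean the pair of affine inequalities
$$|y-z|\le\sum_{\epsilon_j=0}\xi_j+\sum_{\epsilon_j=1}(1-\xi_j).$$
Once the $\xi_j$ are known to lie in $\{0,1\}$, these inequalities have exactly the stated meaning. In particular, finitely many rules force an unknown to equal any prescribed Boolean function of the $\xi_j$. Symbols from a finite alphabet are coded by strings of bits.

## 4. Computability in the weak\* topology

On $\mathcal U$, the weak\* topology is compact and is given by the metric
$$\rho(u,v)=\max_{0\le t\le3}\Big|\int_0^t(u-v)\,d\tau\Big| .$$
The following theorem uses standard arguments of computable analysis. It shows how far a negative result can go.

**THEOREM 4.1.** *The problem $P$ has a solution, and its minimum cost can be computed from the matrices to any accuracy. If the optimal control $u^*$ is unique, then:*

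*(i) every minimizing sequence converges weak\* to $u^*$, and an algorithm, given $k$, returns a rational step function within $2^{-k}$ of $u^*$ in the metric $\rho$;*

*(ii) the set $K^*=\{a\in\mathbb Q:a<\|u^*\|_2^2\}$ is r.e. For every $A$, the following are equivalent: $u^*$ is $A$-computable; $\|u^*\|_2^2$ is $A$-computable; $K^*$ is decidable relative to $A$.*

**PROOF.** By (1) and (2), $J$ is Lipschitz with respect to $\rho$, with a rational constant $L\ge1$ which can be found from the matrices. Hence the minimum $J^*$ is attained. For each $k$ we can list a finite $2^{-k}$-net of $\mathcal U$ consisting of rational step functions, and evaluate $J$ on it to any accuracy. This computes $J^*$.

Suppose that $u^*$ is unique. Compactness gives the first part of (i). From the $k$th net, select a subset $N_k$ containing all points with $J\le J^*+L2^{-k}$ and none with $J\ge J^*+2L2^{-k}$. Some point of $N_k$ is within $2^{-k}$ of $u^*$, so every point of $N_k$ is within $2^{-k}+\operatorname{diam}N_k$ of $u^*$. This bound is computable, and it tends to zero by the first part. This proves (i).

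Let $u_k$ be obtained by averaging $u^*$ over $2^k$ equal subintervals of $[0,3]$. By (i), the $u_k$ are uniformly computable. Moreover,
$$\|u_k\|_2^2\uparrow\|u^*\|_2^2,\qquad \|u^*-u_k\|_2^2=\|u^*\|_2^2-\|u_k\|_2^2 .$$
Thus $K^*$ is r.e., and $u^*$ can be computed from $\|u^*\|_2^2$. The converse holds because $u^*$ is bounded. Finally, a real number is $A$-computable exactly when the set of smaller rationals is decidable relative to $A$. ∎

## 5. An auxiliary problem

In this section we introduce systems of inequalities on infinitely many circles, and reduce them to circle systems.

Let $\lambda=c^n$, $n\ge1$. A *site* is a triple $p=(m,i,t)$, where $m\ge0$ and $0\le i<2^m$ are integers and $t\in[0,1)$. We call $m$ its *level* and $(m,i)$ its *layer*. Let $\Omega_m$ be the set of sites of level $m$. Put
$$p+\gamma=(m,i,\{t+\gamma\}),\qquad p^+=(m,\ i+1 \bmod 2^m,\ t).$$
For $m\ge1$, the *parent* of $p$ is
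$$\hat p=(m-1,\lfloor i/2\rfloor,\lambda t).$$

**DEFINITION 5.1.** A *tower system of ratio $\lambda$* has as its unknown a measurable function $Y$ from the set of sites to a cube $[0,1]^S$. It consists of three finite lists of non-strict rational affine inequalities. The first list is imposed on $\Omega_0$, and involves
$$Y(p),\quad Y(p+\alpha),\quad Y(p+\alpha^2),\quad \chi(t).$$
The other two are imposed on all levels $m\ge1$, for even and odd $i$ respectively, and involve
$$Y(p),\quad Y(p+\alpha),\quad Y(p+\alpha^2),\quad Y(p^+),\quad Y(\hat p).$$

**LEMMA 5.1.** *Let finitely many elementary sets $E_j$ be given. One can adjoin to a tower system new coordinates, and conditions involving only these coordinates, with the following property. For every $m$, the new conditions hold on $\Omega_0,\dots,\Omega_m$ if and only if each new coordinate equals there a prescribed indicator function $1_E(t)$, with $E$ elementary. The functions $1_{E_j}$ are among those prescribed.*

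**PROOF.** Put $E_0=[0,\lambda c)$. By Lemma 3.1, $1_{E_0}$ and the given functions $1_{E_j}$ are Boolean functions of the translates $\chi(t+k\alpha+l\alpha^2)$, with $(k,l)$ in some square centred at the origin.

Adjoin coordinates $\chi_{k,l}$ and $g_j$. Within the square, impose
$$\chi_{k+1,l}(p)=\chi_{k,l}(p+\alpha),\qquad \chi_{k,l+1}(p)=\chi_{k,l}(p+\alpha^2).$$
Impose the rules which make $g_j(p)$ the appropriate Boolean function of the $\chi_{k,l}(p)$. Finally, require $\chi_{0,0}(p)=\chi(t)$ on $\Omega_0$, and $\chi_{0,0}(p)=g_0(\hat p)$ on the other levels.

If $\chi_{0,0}=\chi$ on one level, the conditions on that level say that the $\chi_{k,l}$ are its translates and that $g_j=1_{E_j}$. On the next level we then have $\chi_{0,0}(p)=1_{E_0}(\lambda t)=\chi(t)$. The result follows by induction. ∎

**THEOREM 5.1.** *There exists $\lambda=c^n$ with the following property. From any tower system of ratio $\lambda$, one can effectively construct a circle system whose solutions $w$ correspond bijectively to the solutions $Y$ of the tower system. Moreover:*

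*(i) for each coordinate $v$ of $Y$ there is a component $w_j$ such that*
$$v(m,i,t)=w_j(d_{m,i}+\lambda^mt),\qquad m\ge1,$$
*where $d_{m,i}\in\Gamma\cap[0,1-\lambda^m]$ can be computed from $m$ and $i$;*

*(ii) if the functions $Y(m,i,\cdot)$ are uniformly $A$-computable, then $w$ is $A$-computable.*

**PROOF.** Each level will carry a switchboard on which all the variables and constraints of the next level are wired, including the next switchboard. The wiring depends only on which vector variables occur in which constraints. We can therefore fix it first, and choose the length of the vectors and the constraints afterwards.

*Step 1. Variables and constraints.* Let $S\ge35$, and let $\Pi_0,\Pi_1\subset([0,1]^S)^5$ be rational polytopes containing $0$. They will be specified in Step 3. Let
$$\Pi_2=\big\{(g,\tilde g,y,z)\in([0,1]^S)^4:\ \tilde g=(g_2,\dots,g_S,g_1),\ \ |y-z|\le1-g_1\big\}.$$
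This polytope also contains $0$. Put $n_0=n_1=5$ and $n_2=4$.

To each site attach 52 variables with values in $[0,1]^S$:

- 36 *principal variables* $G_0=Y,\ G_1,\dots,G_{35}$;
- 16 *wiring variables* $H$, $V$ and $Z_{\kappa\nu}$, where $\kappa=0,1,2$ and $1\le\nu\le n_\kappa$.

The following 35 equations are called *links*:
$$H(p)=H(p+\alpha),\qquad V(p)=V(p+\alpha^2), \tag{5a}$$
$$V(p)=H(p),\qquad V(p)=H(p^+), \tag{5b}$$
$$H(p)=Y(p), \tag{5c}$$
$$Z_{\kappa\nu}(p)=V(p+\nu\alpha)\quad\text{for each }\kappa,\nu, \tag{5d}$$
$$W(p)=0\quad\text{for each wiring variable }W. \tag{5e}$$
Write the $j$th link as $y_j(p)=z_j(p)$. At $p=(m,i,t)$ consider the 39 constraints
$$\big(Z_{\kappa1}(p),\dots,Z_{\kappa n_\kappa}(p)\big)\in\Pi_\kappa,\qquad\kappa=0,1,2, \tag{6a}$$
$$\big(G_{j-1}(p),G_j(p),y_j(p),z_j(p)\big)\in\Pi_2,\qquad j=1,\dots,35, \tag{6b}$$
$$\big(Y(p),Y(p+\alpha),Y(p+\alpha^2),Y(p^+),Y(\hat p)\big)\in\Pi_{i\bmod2}, \tag{6c}$$
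where (6c) is used only for $m\ge1$.

The constraints (6b) say that the $G_j$ are the successive cyclic shifts of $Y$, and that $|y_j-z_j|\le1-Y_j$. Thus the $j$th link is enforced where the $j$th coordinate $Y_j$ is $1$, and is absent where it is $0$.

*Step 2. The wiring.* Fix $m\ge0$. Call the two sites $(m+1,2i,s)$ and $(m+1,2i+1,s)$ the *pair* $(i,s)$. Denote their variables by $X_1(i,s),\dots,X_{104}(i,s)$, and put
$$X_0(i,s)=Y(m,i,\lambda s).$$
Number their constraints $b=0,\dots,77$, and let $\Pi_{\kappa(b)}$ be the polytope in constraint $b$. The $\nu$th argument of this constraint is either the constant $0$ or
$$X_a\big(i+\delta \bmod 2^m,\ \{s+\gamma\}\big), \tag{7}$$
where $\delta\in\{0,1\}$ and $\gamma\in\{0,\alpha,2\alpha,\dots,5\alpha,\alpha^2\}$. Which case occurs, and the values of $a,\delta,\gamma$, depend only on $(b,\nu)$.

Let $F\subset\Gamma$ be the finite set of all the differences $\{s+\gamma\}-s$. Apply Lemma 3.2 with $D=400$. This fixes $\lambda$ and $R$ once and for all.

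For $s\in[0,1)$ define the following subsets and points of $\mathbb T$:

- *row $a$ of $s$*, for $0\le a\le104$: the points $\lambda s+k\alpha+a\alpha^2$ with $|k|\le R$;
- *column $(b,\nu)$ of $s$*, for $1\le\nu\le n_{\kappa(b)}$: the points $\lambda s+(5b+\nu)\alpha+l\alpha^2$ with $|l|\le R$;
- *socket $b$ of $s$*: the point $\lambda s+5b\alpha$.

For $s,\tilde s\in[0,1)$ we have $|\lambda s-\lambda\tilde s|<\lambda$. By Lemma 3.2(ii), a point on a row therefore determines $(s,a,k)$. Likewise a point on a column determines $(s,b,\nu,l)$, and a socket determines $(s,b)$.

Suppose that the argument $(b,\nu)$ is given by (7), and put $\tilde s=\{s+\gamma\}$. By Lemma 3.2(i), $\lambda(\tilde s-s)\equiv k_0\alpha+l_0\alpha^2$ with $|k_0|,|l_0|\le R-400$. Hence the point
$$\lambda s+(5b+\nu)\alpha+(a+l_0)\alpha^2\ \equiv\ \lambda\tilde s+(5b+\nu-k_0)\alpha+a\alpha^2 \tag{8}$$
lies both on column $(b,\nu)$ of $s$ and on row $a$ of $\tilde s$.

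We now specify the set $E_j\subset\mathbb T$ on which the $j$th link is to be enforced.

- The first link of (5a) is enforced at the row points with $k<R$, and the second at the column points with $l<R$.
- At each point (8), the first link of (5b) is enforced if $\delta=0$, and the second if $\delta=1$.
- The link (5c) is enforced at the points $\lambda s$.
- At socket $b$, the links (5d) with $\kappa=\kappa(b)$ are enforced.
- The link $H=0$ is enforced off the rows. The link $V=0$ is enforced off the columns, and also on columns whose argument is the constant $0$. The link $Z_{\kappa\nu}=0$ is enforced off the sockets $b$ with $\kappa(b)=\kappa$.

The sets $E_1,\dots,E_{35}$ are elementary. They do not depend on $m$, $i$, $S$, $\Pi_0$ or $\Pi_1$.

Consider the following relation between levels $m$ and $m+1$.

> $(\mathrm R_m)$ In each layer $(m,i)$, the variable $H$ equals $X_a(i,s)$ on row $a$ of $s$. The variable $V$ on column $(b,\nu)$ of $s$, and the variable $Z_{\kappa(b)\nu}$ at socket $b$ of $s$, both equal the $\nu$th argument of constraint $b$ of the pair $(i,s)$. All other values of the wiring variables on $\Omega_m$ are zero.

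It has two properties.

(a) *Given $Y$ and the wiring variables on $\Omega_m$, every link holds over its set $E_j$ if and only if there are variables on $\Omega_{m+1}$ satisfying $(\mathrm R_m)$. These variables are unique.*

Indeed, (5a) makes $H$ constant on each row and $V$ constant on each column. The values on rows $1,\dots,104$ define the variables on $\Omega_{m+1}$, and (5c) gives row $0$ the value $X_0$. The links (5b) and (5d) carry the arguments to the columns and sockets, and (5e) accounts for all other values. Conversely, $(\mathrm R_m)$ implies each of the enforced links.

(b) *If $(\mathrm R_m)$ holds, then (6a) on $\Omega_m$ is equivalent to (6a)–(6c) on $\Omega_{m+1}$.*

Indeed, at socket $b$ the constraint (6a) with $\kappa=\kappa(b)$ is constraint $b$ of the corresponding pair. Every other instance of (6a) reads $0\in\Pi_\kappa$.

*Step 3. The circle system.* Now take any tower system of ratio $\lambda$. Apply Lemma 5.1 to $E_1,\dots,E_{35}$, and order the coordinates so that $Y_j$ is forced to equal $1_{E_j}$ for $j\le35$.

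Adjoin one more coordinate $\iota$, with $\iota=1$ on $\Omega_0$ and $\iota(p)=\iota(\hat p)$ elsewhere. Multiply every constant term in the even and odd lists by $\iota(p)$. Level by level we have $\iota=1$, so this does not change the meaning of the lists. The solutions of the enlarged system correspond bijectively to those of the original one.

Let $S$ be the resulting number of coordinates, and let $\Pi_0,\Pi_1$ be the polytopes defined by the even and odd lists. They contain $0$.

The required circle system has as unknowns the 52 variables on $\Omega_0=\mathbb T$. It consists of (6a), (6b) and the first list of the enlarged tower system. Here $p^+=p$, since level $0$ has one layer.

Let $w$ be a solution. On $\Omega_0$ we have $Y_j=1_{E_j}$, so (6b) enforces the links over the sets $E_j$. By (a) and (b), we obtain variables on $\Omega_1$ satisfying $(\mathrm R_0)$ and (6a)–(6c). Now (6c) and Lemma 5.1 give $Y_j=1_{E_j}$ on $\Omega_1$, and the argument repeats. By induction, $w$ determines variables on all levels, satisfying every $(\mathrm R_m)$, and $Y$ solves the tower system.

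*Step 4. Bijectivity.* Let $\mathcal X_m$ be the set of couples consisting of a wiring variable and a site of $\Omega_m$. With Lebesgue measure on each circle, it has total measure $16\cdot2^m$.

The relation $(\mathrm R_m)$ declares each element of $\mathcal X_m$ to be zero, or a copy of a principal variable, or a copy of an element of $\mathcal X_{m+1}$. Following these references gives a *chain*, which ends when one of the first two cases occurs. The chains do not depend on the solution.

An element of $\mathcal X_{m+1}$ is copied at $2R+1$ row points. For each of at most 390 couples $(b,\nu)$, it is also copied at no more than $2R+1$ column points and one socket. Hence it has at most $M=391(2R+2)$ copies. The position of each copy is a piecewise affine function of $s$ with slope $\lambda$. Consequently, the elements of $\mathcal X_m$ whose chains reach $\mathcal X_{m+k}$ form a set of measure at most
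$$(M\lambda)^k\cdot16\cdot2^{m+k}\le16\cdot2^{m-k}, \tag{9}$$
because $M\lambda\le\frac14$ by Lemma 3.2(iii). Thus almost every chain is finite.

All the reference maps pull null sets back to null sets, and the principal variables are cyclic shifts of $Y$. It follows that $Y$ determines $w$.

Conversely, let $Y$ solve the tower system. Define the $G_j$ as its cyclic shifts, and define the wiring variables by following the chains. Then every $(\mathrm R_m)$ holds. By (a), the constraints (6b) hold on all levels, and (6c) holds by assumption.

It remains to check (6a). The tuple in (6a) is either zero or the tuple of a constraint on the next level with the same polytope. If that constraint is (6b) or (6c), we are done. If it is (6a), we repeat the argument. The repetition ends almost everywhere, since the chain of $Z_{\kappa1}(p)$ does. Hence the variables on $\Omega_0$ solve the circle system, and Step 3 recovers $Y$ from them.

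*Step 5. Assertions (i) and (ii).* By $(\mathrm R_{m-1})$, each variable at $(m,i,t)$ equals
$$H\big(m-1,\lfloor i/2\rfloor,\{a\alpha^2\}+\lambda t\big)$$
for a known $a\in\{1,\dots,104\}$. There is no reduction modulo $1$, because $\{a\alpha^2\}\le1-\lambda$ by Lemma 3.2(ii). Applying this first to $Y$ and then repeatedly to $H$ gives $Y(m,i,t)=H(0,0,d_{m,i}+\lambda^mt)$. This proves (i).

By (9), outside a computable elementary set of measure at most $16\cdot2^{-k}$, each component of $w$ is given on finitely many known arcs. On each arc it is zero, or a coordinate of $Y$ on a level at most $k$, composed with a known affine map. The coordinates adjoined in Step 3 are known step functions. Since $w$ is bounded, (ii) follows. ∎

## 6. Noncomputability of the optimal control

From now on, $\lambda$ is the ratio in Theorem 5.1. Let $K\subset\{1,2,\dots\}$ be r.e.

Take a Turing machine with a one-sided tape which starts on cell $0$, runs forever, and enumerates $K$. Whenever it finds an element $e$, it places a permanent flag on cell $e$. Let $C_m(e)$ record the content of cell $e$ at time $m$, together with the state of the machine if the head is there.

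These records belong to a finite alphabet $Q$, with a blank symbol $\square$ and a subset $Q_*$ of flagged symbols. We have $C_m(e)=\square$ unless $0\le e\le m$. There is a function $f:Q^3\to Q$ such that
$$C_{m+1}(e)=f\big(C_m(e-1),C_m(e),C_m(e+1)\big),\qquad e\ge0 .$$
For $e\in K$, let $n(e)$ be the least $n\ge0$ with $C_{e+n}(e)\in Q_*$.

**LEMMA 6.1.** *From the machine one can effectively construct a tower system with exactly one solution $Y$. The functions $Y(m,i,\cdot)$ are uniformly $K$-computable. There is a coordinate $v$ such that the functions $y_e(t)=2v(e,2^e-1,t)-1$, $e\ge1$, satisfy*
$$y_e=0\qquad\text{if }e\notin K, \tag{10a}$$
$$|y_e|=1,\quad\text{and}\quad y_e(t+\alpha)=-y_e(t)\ \text{ for }t\notin[0,\lambda^{n(e)}),\qquad\text{if }e\in K. \tag{10b}$$
*There is also a coordinate $\mu$ which vanishes identically if and only if $K$ is empty.*

**PROOF.** Cell $e$ at time $m\ge e$ will occupy the layer $(m,\,2^m-2^{m-e})$. The other layers will hold a filler symbol $\circ\notin Q$.

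We use a bit $z$, a symbol $q\in Q\cup\{\circ\}$, symbols $q_L,q_R\in Q$, and scalars $\mu,v$. By Lemma 5.1, rules may also test whether $t<\lambda$. Impose the following rules.

1. On $\Omega_0$: $z=1$, $q=C_0(0)$ and $q_L=q_R=\square$.
2. For $m\ge1$ and even $i$: $z(p)=0$. If $q(\hat p)=\circ$, then $q(p)=\circ$. Otherwise $q(p)=f(q_L(\hat p),q(\hat p),q_R(\hat p))$.
3. For $m\ge1$ and odd $i$: $z(p)=z(\hat p)$. If $z(\hat p)=1$ and $q(\hat p)\in Q$, then $q(p)=f(q(\hat p),\square,\square)$. Otherwise $q(p)=\circ$.
4. For $m\ge1$: if $z(p)=1$, then $q_R(p)=q_L(p^+)=\square$. If $z(p)=0$, then
$$q_R(p)=\begin{cases}q(p^+),&q(p^+)\ne\circ,\\ q_R(p^+),&q(p^+)=\circ,\end{cases}\qquad q_L(p^+)=\begin{cases}q(p),&q(p)\ne\circ,\\ q_L(p),&q(p)=\circ.\end{cases}$$
5. If $q(p)\in Q_*$, then $\mu(p)=1$. If $q(p)\notin Q_*$ and $t\ge\lambda$, then $\mu(p)=0$. For $m\ge1$ and even $i$, if $q(\hat p)\notin Q_*$, then $\mu(\hat p)=\mu(p)$.
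6. If $\mu(p)=1$, then $v(p)=1$. If $\mu(p)=0$, then $v(p)=1-v(p+\alpha)$.

We show that the rules determine the unknowns in turn. At each stage, the bits being tested are already known to lie in $\{0,1\}$, so Remark 3.1 applies.

Suppose that $z,q,q_L,q_R$ are known on one level. Rules 2 and 3 determine $z$ and $q$ on the next level, and $z=1$ exactly on its last layer. Rule 4 then determines $q_R$ from the last layer backwards and $q_L$ from the first layer forwards. They are the nearest symbols other than $\circ$ to the right and to the left, or $\square$ if there is none. By induction, rules 1–4 have exactly one solution. In it, $q=C_m(e)$ on the layer $(m,2^m-2^{m-e})$, and $q=\circ$ on all other layers.

Fix a layer $(m,i)$, and let $n$ be the least nonnegative integer such that $q\in Q_*$ on the layer $(m+n,2^ni)$. Rule 5 either gives $\mu(m,i,t)$ directly or refers it to $\mu(m+1,2i,t/\lambda)$. For $t>0$ this recursion ends. Its unique solution on the layer is $\mu=1_{[0,\lambda^n)}$ if $n$ exists, and $\mu=0$ otherwise. Since flags are permanent, $n$ exists exactly when the layer holds a cell $e\in K$.

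If $n$ exists, every forward orbit of the rotation by $\alpha$ enters $[0,\lambda^n)$ within a bounded number of steps. Rule 6 then has exactly one solution on the layer. It equals $1$ or $0$ according as the first entrance time is even or odd, and it is a step function computable from $n$.

If $n$ does not exist, rule 6 gives $v(p+2\alpha)=v(p)$ on the layer. Since $2\alpha$ is irrational and $v$ is measurable, $v$ is constant there. Hence $v=\frac12$, and this value does satisfy the rule.

With access to $K$ we can decide which case holds on a given layer, and find $n$ when it exists. All the assertions follow. ∎

**THEOREM 6.1.** *For every r.e. set $K\subset\{1,2,\dots\}$ there are integer matrices $B_0,\dots,B_3$ for which the problem $P$ has the following properties.*

*(i) The optimal control $u^*$ is unique, and $J(u^*)=0$.*

*(ii) For every $A$, the control $u^*$ is $A$-computable if and only if $K$ is decidable relative to $A$.*

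*(iii) If $K$ is undecidable, then $\|u-u^*\|_\infty\ge\frac12$ for every computable $u$.*

**PROOF.** Apply Lemma 6.1, Theorem 5.1 and Lemma 3.3 in turn. The resulting problem has exactly one control $u^*$ of zero cost, and $u^*$ is $K$-computable. Since $J\ge0$, this proves (i) and the "if" part of (ii).

After renumbering the components, Theorem 5.1(i) gives a computable sequence $d_e\in\Gamma$ such that
$$y_e(t)=2u_1^*(d_e+\lambda^et)-1,\qquad t\in[0,1).$$
By (10), $\int_0^1|y_e|\,dt$ is $1$ if $e\in K$ and $0$ otherwise. If $u^*$ is $A$-computable, these integrals can be approximated relative to $A$, and so $K$ can be decided. This completes (ii).

For (iii), suppose that $u$ is computable and $\|u-u^*\|_\infty\le(1-\delta)/2$ for some rational $\delta>0$. We shall decide $K$.

The functions $g_e(t)=2u_1(d_e+\lambda^et)-1$, regarded as functions on $\mathbb T$, are uniformly computable. They satisfy $|g_e-y_e|\le1-\delta$. Given $e$, search for an odd positive integer $k$ such that
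$$\int_{\mathbb T}|g_e(t+k\alpha)-g_e(t)|\,dt<\delta. \tag{11}$$
Such a $k$ exists, because translation is continuous in $L_1$ and the odd positive multiples of $\alpha$ are dense in $\mathbb T$. It can be found by approximating these integrals in parallel.

Suppose that $e\in K$. By (10b), $y_e(t+k\alpha)=-y_e(t)$ outside a set of measure at most $k\lambda^{n(e)}$. Outside that set the integrand in (11) is at least $2\delta$. Therefore
$$\delta>2\delta\big(1-k\lambda^{n(e)}\big),\qquad\text{that is,}\qquad\lambda^{n(e)}>\frac1{2k}.$$
This is a computable upper bound for $n(e)$. We can thus decide whether $e\in K$ by running the machine for a known number of steps, which proves (iii). ∎

The constant in (iii) is best possible, since the control with all components equal to $\frac12$ is within $\frac12$ of every admissible control. By Theorem 4.1(ii), assertion (ii) accounts for every degree which a unique optimal control of $P$ can have.

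**COROLLARY 6.1.** *Consider the problem of Theorem 6.1 with $K$ undecidable.*

*(i) Every minimizing sequence of computable admissible controls converges weak\* to $u^*$, but has no accumulation point in $L_\infty$.*

*(ii) There is no uniformly computable sequence $\{u^k\}$ with $\|u^k-u^*\|_1\le\varepsilon_k$ for all $k$, where $\{\varepsilon_k\}$ is a computable sequence of rationals tending to zero.*

*(iii) The minimum of $\|u\|_2^2$ over the admissible controls which keep $x\equiv0$ is a noncomputable number.*

**PROOF.** The convergence in (i) is Theorem 4.1(i). An $L_\infty$ accumulation point would therefore be $u^*$, which Theorem 6.1(iii) excludes. A sequence as in (ii) would make $u^*$ computable. The minimum in (iii) is $\|u^*\|_2^2$, so Theorem 4.1(ii) applies. ∎

**THEOREM 6.2.** *No algorithm decides, given the integer matrices $B_0,\dots,B_3$, whether the minimum cost of the problem $P$ is zero.*

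**PROOF.** Add the equation $\mu=0$ to all three lists of the tower system of Lemma 6.1. The new system has a solution if and only if $K$ is empty. Theorem 5.1 and Lemma 3.3 convert it effectively into a problem $P$. The minimum of that problem is attained, so it is zero if and only if $K$ is empty. The latter property is undecidable. ∎

By (3), the theorem also says that feasibility is undecidable for continuous linear programs with constant integer coefficients and these three lags.

**REMARK 6.1.** Irrational lags are essential in Theorem 6.2. If the lags are replaced by rational numbers, they and the horizon are multiples of a common step. Averaging $u$ over each step preserves (3). The question whether the minimum is zero is then a finite linear program. We do not know whether Theorems 6.1 and 6.2 hold with only two algebraic lags.

**REMARK 6.2.** Corollary 6.1(ii) cannot be strengthened to exclude $L_1$ convergence altogether. The minimizers of $J(u)+k^{-1}\|u\|_2^2$ are uniformly computable, because gradient projection with a small step is a contraction for these costs. They form a minimizing sequence for $J$ with norms at most $\|u^*\|_2$, so they converge to $u^*$ in $L_2$. What is impossible is a rule for stopping at a prescribed accuracy.

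## 7. An illustrative example

If the undecidable set may be written into a computable lag, then one control and two lags already give a noncomputable optimal control. The argument is in the spirit of [12] and does not use Section 5.

Let $0<h<1$ be irrational, let $b$ be the Bernoulli polynomial of degree five, and let $\varepsilon>0$ be rational. Consider the problem of minimizing
$$\int_1^2(t-1)^2\big\{x_1(t)^2+\big(x_2(t)-\varepsilon b(t-1)\big)^2\big\}\,dt$$
subject to
$$\dot x_1(t)=u(t)-u(t-1),\qquad\dot x_2(t)=u(t)-u(t-h),\qquad t\in(0,2],$$
where $x(0)=0$, $|u|\le1$, and $u=0$ for $t<0$.

The cost vanishes exactly when $u$ has period $1$ and mean zero on $[0,2]$, and $\int_{t-h}^tu\,d\tau=\varepsilon b(t-1)$ on $[1,2]$. The Fourier coefficients of $b$ on $[0,1]$ are $-120(2\pi in)^{-5}$ for $n\neq0$, and $0$ for $n=0$. Hence those of $u$ are uniquely determined, and there are absolute constants $c_1,c_2>0$ with
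$$\frac{c_1\varepsilon}{n^4\|nh\|_{\mathbb T}}\le|\hat u(n)|\le\frac{c_2\varepsilon}{n^4\|nh\|_{\mathbb T}},\qquad n\ne0. \tag{12}$$

Let $e_1,e_2,\dots$ be a computable list, without repetitions, of an undecidable r.e. set $K$. Define the continued fraction $h=[0;a_1,a_2,\dots]$, with convergents $p_k/q_k$, by
$$a_1=2,\qquad a_{k+1}=\lceil2^{-e_k}q_k^3\rceil .$$
Then $h$ is computable, and for $k\ge1$,
$$2^{-e_k}\le q_{k+1}q_k^{-4}\le2\big(2^{-e_k}+q_k^{-3}\big). \tag{13}$$

We use two classical facts [8]. First, $1/(2q_{k+1})<|q_kh-p_k|<1/q_{k+1}$. Second, if $n\ge1$ and $\|nh\|_{\mathbb T}<1/(2n)$, then $n=mq_k$ and $\|nh\|_{\mathbb T}=m|q_kh-p_k|$ for some $m\ge1$ and $k\ge0$. With (13), they give
$$\sum_{n\ge1}\frac1{n^4\|nh\|_{\mathbb T}}\le2\sum_{n\ge1}n^{-3}+2\sum_{m\ge1}m^{-5}\sum_{k\ge0}\frac{q_{k+1}}{q_k^4}<\infty .$$
For small $\varepsilon$, the Fourier series therefore defines an admissible control $u^*$, continuous on $[0,2]$. It has zero cost and is the unique optimal control.

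By (12) and (13), $|\widehat{u^*}(q_k)|\ge c_1\varepsilon2^{-e_k}$. Suppose that $u^*$ were computable. Given $e$, an approximating step function would yield an $n_0$ such that $|\widehat{u^*}(n)|<c_1\varepsilon2^{-e}$ for all $n\ge n_0$. Then $e\in K$ would hold exactly when $e=e_k$ for one of the finitely many $k$ with $q_k<n_0$. This would decide $K$. Hence $u^*$ is not computable.
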